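# Quadratic Lagrangians Enclose Nondominated Sets of Smooth Nonconvex Programs at Nearly the Convex Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nondominated set of a convex program with $p$ criteria can be enclosed to accuracy $\delta$ by solving $O(\delta^{-(p-1)/2})$ scalar problems. Without convexity the standard guarantee is $O(\delta^{-(p-1)})$. We show that a quadratic Lagrange function with a matrix penalty nearly restores the convex rate. The program must have a compact feasible set and convex local models accurate to second order. Only global solves are counted, and they are assumed exact. A randomized algorithm, whose output is always valid, uses $O(\delta^{-(p-1)/2}\log(1/\delta))$ expected solves for each such program with polynomial or other o-minimal data, and at most $\delta^{-(p-1)/2-o(1)}$ for $C^\infty$ data. For two criteria and o-minimal data, a deterministic algorithm uses $O(\delta^{-1/2})$ solves. Under a regularity condition, the convex rate holds up to logarithms independently of the number of variables. On a polynomial example, certifying an enclosure takes $\Omega(\delta^{-(p-1)/2})$ convex scalarizations of any kind. It takes $\Omega(\delta^{-(p-1)})$ weighted-sum, $\varepsilon$-constraint or Tchebycheff problems, and $\Omega(\delta^{-(p-2)})$ Lagrangian problems with a scalar penalty.

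**Key words:** Multiple objective programming, nonconvex, augmented Lagrangian, quadratic supports, sandwich algorithm, rate of convergence.

## 1. Introduction

The nondominated set of a continuous multiple objective program can rarely be computed exactly. One therefore encloses it between a region known to be attainable and a region known to be empty; see Warnow (2026) for a unified account. Emptiness is proved by solving scalarized problems to global optimality. For nonconvex programs these solves are expensive, and their number is a natural measure of cost.

For convex programs this number is well understood. Rote (1992) proved quadratic convergence of the sandwich algorithm in the plane. With $p$ criteria, $O(\delta^{-(p-1)/2})$ iterations give accuracy $\delta$ (Klamroth and Tind, 2007; Ararat *et al.*, 2023), in agreement with the theorem of Dudley (1974) on polyhedral approximation. Diessel (2022) treated bicriteria convex mixed-integer programs by means of convex patches.

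For nonconvex programs, a grid of the problems of Pascoletti and Serafini (1984) gives accuracy $\delta$ with $O(\delta^{-(p-1)})$ solves, the square of the convex count. Adaptive methods based on rectangles, cones and boxes were developed by Payne (1993), Klamroth *et al.* (2003), Eichfelder and Warnow (2022), and others. We know of no better general exponent, even for polynomial objectives on a box.

TenHuisen and Wiecek (1997) proposed to support the outcome set of a bicriteria program by parabolas. Their quadratic Lagrangian reaches points inside the duality gap and carries information about the surrounding nondominated set. Their results assume that the lower envelope of the outcomes is differentiable, and they noted that no parabola of finite curvature touches a corner such as that of $-|y|$. Quadratic scalarizations for more criteria were studied by Tind and Wiecek (1999) and by Dandurand and Wiecek (2016). Since the $\varepsilon$-constraint method already reaches every efficient point, the question remains what is gained by a quadratic support.

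This paper shows that the gain is essentially a square root in the number of global solves. We assume that convex local models accurate to second order are available. This holds, for example, for objectives with Lipschitz gradients on a convex feasible set. One algorithm then attains the convex exponent $(p-1)/2$ in three settings (Theorem 4.3):

- for o-minimal data, up to one logarithm;
- for $C^\infty$ data, up to an arbitrarily small power;
- under a regularity condition, up to logarithms and uniformly in the number of variables.

The nondominated set may be disconnected and may have corners. Theorem 5.1 gives lower bounds for certificates built from scalarizations. They show that the exponent is optimal among convex scalarizations and out of reach of the classical ones. For four or more criteria it is also out of reach of a scalar penalty.

The closest approximation result known to us is that of Gaubert *et al.* (2011), who obtained this exponent for maxima of concave quadratics approximating a $C^2$ semiconvex function. Our envelopes need be neither differentiable nor semiconvex, and they are unknown to the algorithm. We treat the singularities with the Yomdin–Gromov parametrization and with a separate lemma on convex functions. The supports are then found by a greedy covering rule combined with random probes.

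Section 2 fixes the setting. Section 3 proves that few supports and few local models suffice, and Section 4 shows how to find them. Lower bounds are given in Section 5, examples in Section 6, and conclusions in Section 7.

## 2. Formulations and Definitions

We consider
$$\text{MOP:}\quad \text{minimize } \{f_1(x),\dots,f_p(x)\}\quad\text{subject to } x\in X,$$
where $X\subset R^n$ is nonempty and compact, $f$ is continuous, and $p=m+1\ge2$. The objectives are scaled so that $f(X)\subset[0,1]^p$. Vector inequalities are componentwise, $e=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. A point $x\in X$ is weakly efficient, written $x\in X_{WE}$, if no $x'\in X$ has $f(x')<f(x)$. Let $Y^+:=f(X)+R^p_+$.

For $y\in R^p$ and $\varepsilon\in R^m$ put
$$\pi y:=(y_1-y_p,\dots,y_m-y_p),\qquad T(y,\varepsilon):=\max\{y_1-\varepsilon_1,\dots,y_m-\varepsilon_m,y_p\}.$$
Then $y=(\pi y,0)+y_pe$, and $T(y,\varepsilon)\le t$ if and only if $y\le(\varepsilon,0)+te$. Also $\pi f(X)\subset D:=[-1,1]^m$.

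DEFINITION 2.1. The *envelope* of MOP is $g(\varepsilon):=\min\{T(f(x),\varepsilon):x\in X\}$.

The envelope is 1-Lipschitz in the maximum norm, hence also in the Euclidean norm. We have $y\in Y^+$ if and only if $y_p\ge g(\pi y)$. Every minimizer in Definition 2.1 is weakly efficient, and every $x\in X_{WE}$ satisfies
$$f(x)=(a,0)+g(a)e,\qquad a=\pi f(x)\in D.\tag{1}$$

DEFINITION 2.2. A *paraboloid* is a function $q(\eta)=c-b\cdot(\eta-\varepsilon)-(\eta-\varepsilon)^TA(\eta-\varepsilon)$ on $R^m$ with $A$ positive definite. A *solve* with $q$ finds a global minimizer of
$$QL:=y_p+b\cdot(\pi y-\varepsilon)+(\pi y-\varepsilon)^TA(\pi y-\varepsilon),\qquad y=f(x)+s,$$
over $x\in X$ and $s\ge0$. Ties may be broken arbitrarily.

This is the Lagrange function of TenHuisen and Wiecek with three changes. The penalty is a matrix, the axis of the paraboloid is $e$, and slack variables are included as in Rockafellar (1974).

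LEMMA 2.1. *A solve with $q$ yields $x\in X_{WE}$, $\eta\in R^m$ and $\mu\in R$ such that*
$$q+\mu\le g\ \text{ on }R^m,\qquad q(\eta)+\mu=g(\eta)=T(f(x),\eta).$$

*Proof.* The pair $(\pi y,y_p)$ ranges over the epigraph of $g$, and $QL=y_p-q(\pi y)+c$. The function $g-q$ is coercive. At a minimizer of $QL$, therefore, $\eta=\pi y$ minimizes $g-q$ and $y_p=g(\eta)$. Let $\mu=\min(g-q)$. Since $f(x)\le y$, we get $T(f(x),\eta)\le g(\eta)$, so equality holds. ■

We call $q+\mu$ the *support* produced by the solve. Supports bound $g$ from below. Upper bounds come from local information.

DEFINITION 2.3. *Local models* for MOP are closed convex sets $M(x)=M(x)+R^p_+\subset Y^+$, $x\in X$, such that for some constant $K$,
$$f(x')+K|x'-x|^2e\in M(x)\qquad\text{for all }x,x'\in X.\tag{2}$$
We write $h_x(\varepsilon):=\min\{T(y,\varepsilon):y\in M(x)\}$.

The function $h_x$ is convex and 1-Lipschitz in the maximum norm, and $g\le h_x\le T(f(x),\cdot)$. Local models are assumed to be available throughout the paper.

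REMARK 2.1. If $X$ is convex and the $f_i$ have $L$-Lipschitz gradients, then (2) holds with $K=L$ for
$$M(x)=\{f(x)+Df(x)(z-x)+\tfrac L2|z-x|^2e:\ z\in X\}+R^p_+.\tag{3}$$

Suppose instead that $X=\{x:c_l(x)\le0,\ l=1,\dots,r\}$, that all functions have $L$-Lipschitz gradients, and that the Mangasarian–Fromovitz condition holds on $X$. As in Auslender *et al.* (2010), restrict $z$ in (3) by
$$c_l(x)+\nabla c_l(x)\cdot(z-x)+\tfrac L2|z-x|^2\le0,\qquad l=1,\dots,r.$$
These constraints define a convex subset of $X$, and any $x'\in X$ violates them by at most $L|x'-x|^2$. For $x,x'$ near a given feasible point, a step of length $O(|x'-x|^2)$ in a Mangasarian–Fromovitz direction removes the violation. By compactness, (2) holds whenever $|x'-x|\le\rho$, for some $\rho>0$. For the other pairs $K\ge\rho^{-2}$ suffices, because $f(x)\le f(x')+e$. This last argument also covers finite disjoint unions of such sets, and hence bounded integer variables.

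DEFINITION 2.4. For a finite set $S\subset X_{WE}$ let $I(S):=\bigcup_{x\in S}M(x)$. The set $S$ is a *$\delta$-enclosure* if
$$I(S)\subset Y^+\subset I(S)-\delta e.$$

Every weakly nondominated point then lies in $I(S)-\delta e$ and outside the interior of $I(S)$.

DEFINITION 2.5. MOP is

i. *tame* if $X$ and $f$ are definable in an o-minimal expansion of the real field;

ii. *smooth* if $f$ is $C^\infty$ near $X$ and $X=\psi(X_0)$, where $X_0$ is compact and semialgebraic and $\psi$ is $C^\infty$ near $X_0$;

iii. *$\kappa$-regular*, with $\kappa\ge1$, if for every $x\in X_{WE}$ and $a=\pi f(x)$ there is $\lambda_x\in R^m$ such that
$$h_x(a+\xi)\le g(a)+\lambda_x\cdot\xi+\kappa|\xi|^2\qquad\text{for all }\xi\in R^m.\tag{4}$$

Polynomial programs are tame, as are programs defined by functions analytic near a compact box. Since $g\le h_x$ and $g$ is 1-Lipschitz, the validity of (4) for small $\xi$ forces $|\lambda_x|\le1$.

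REMARK 2.2. Regularity follows from a rank condition of the kind used by Smale (1973). Take the models (3). Suppose that each $x\in X_{WE}$ is the center of a ball of radius $\rho$ in $X$, and that the $m$th singular value of $D(\pi f)(x)$ is at least $\sigma>0$. Let $B$ be the pseudoinverse of that matrix. For $|\xi|\le\sigma\rho$, the choice $z=x+B\xi$ gives (4) with constant $L/(2\sigma^2)$. For larger $\xi$ we have $h_x(a+\xi)\le g(a)+\lambda_x\cdot\xi+2|\xi|$. Thus $\kappa=\max\{1,L/(2\sigma^2),2/(\sigma\rho)\}$ works.

We quote the cellular form of the Yomdin–Gromov lemma. A *cellular chart* is a $C^2$ map $\varphi$ into $R^d$, defined on a product of $d$ factors each equal to $(0,1)$ or $\{0\}$, such that $\varphi_i$ depends only on the first $i$ variables and is strictly increasing in the $i$th.

THEOREM 2.1. *Let $\Sigma\subset(0,1)^d$ be definable in an o-minimal expansion of the real field. Then $\Sigma$ is the union of the images of finitely many cellular charts whose first and second partial derivatives are bounded by 1 (Binyamini and Novikov, 2021). If $\Sigma$ is given by a Boolean combination of polynomial conditions whose degrees sum to $\beta$, the number of charts is bounded by a polynomial in $\beta$ depending only on $d$ (Binyamini et al., 2023, Theorem 3.8).*

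By scaling, the theorem applies in any fixed cube, with a constant in place of 1.

## 3. Quadratic Supports

This section bounds two numbers that will govern the cost of the algorithm. Throughout, $0<\tau\le1/2$, and $C$ denotes a constant that may change from line to line.

DEFINITION 3.1. The *support number* $N_{\rm sup}(\tau)$ is the least number of paraboloids $q_i$, each satisfying $q_i\le g$ on $R^m$, with $\max_iq_i\ge g-\tau$ on $D$. The *model number* $N_{\rm mod}(\tau)$ is the greatest length of a sequence $x_1,x_2,\dots$ in $X_{WE}$ with
$$f(x_j)+\tau e\notin M(x_i)\qquad\text{for all }i<j.$$
For $m=1$, $N_{\rm int}(\tau)$ is the least number of intervals covering $D$ on each of which some paraboloid $q\le g$ satisfies $q\ge g-\tau$.

The first lemma turns a chart of the envelope into global minorants. The chart may be arbitrarily degenerate.

LEMMA 3.1. *Let $(\alpha,\beta):(0,1)^m\to R^m\times R$ be $C^2$, with first and second partial derivatives bounded by $C_0$, and let $|\beta-g\circ\alpha|\le\tau$. Then the image of $\alpha$ is covered by at most $C\tau^{-m/2}$ connected sets, on each of which some paraboloid $q\le g$ satisfies $q\ge g-7\tau$. Here $C$ depends only on $m$ and $C_0$.*

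*Proof.* The map and its derivative extend continuously to the closed cube. Substitute $\sin^2u_i$ for the $i$th variable. The new map, still written $(\alpha,\beta)$, is defined on $R^m$, satisfies $|\beta-g\circ\alpha|\le\tau$, and takes all its values on $[0,\pi/2]^m$. For some $C_1=C_1(m,C_0)>0$ and all $u,v\in R^m$,
$$|\alpha(u+v)-\alpha(u)-Bv|\le C_1|v|^2,\qquad|\beta(u+v)-\beta(u)-b\cdot v|\le C_1|v|^2,$$
where $B=D\alpha(u)$ and $b=\nabla\beta(u)$.

Fix $u$. Using $r\le\tau+r^2/\tau$, we obtain for all $\varepsilon$ and $v$
$$\begin{aligned}g(\varepsilon)&\ge g(\alpha(u+v))-|\varepsilon-\alpha(u+v)|\\&\ge\beta(u)+b\cdot v-2C_1|v|^2-|\varepsilon-\alpha(u)-Bv|^2/\tau-2\tau.\end{aligned}\tag{5}$$
The last expression is a strictly concave quadratic in $(\varepsilon,v)$. Its maximum over $v$ is therefore a paraboloid $q(\varepsilon)$, and $q\le g$.

If $C_1|v|^2\le\tau$ and $\varepsilon=\alpha(u+v)$, evaluating the expression at this $v$ gives
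$$q(\varepsilon)\ge\beta(u)+b\cdot v-5\tau\ge\beta(u+v)-6\tau\ge g(\varepsilon)-7\tau.$$
It remains to cover $[0,\pi/2]^m$ by balls of radius $(\tau/C_1)^{1/2}$ and take their images under $\alpha$. ■

THEOREM 3.1. *If MOP is tame, then $N_{\rm sup}(\tau)$ and $N_{\rm mod}(\tau)$ are $O(\tau^{-m/2})$, and so is $N_{\rm int}(\tau)$ when $m=1$. If MOP is smooth, these numbers are $O(\tau^{-m/2-\omega})$ for every $\omega>0$.*

*Proof.* In the tame case let $X_0=X$, let $\psi$ be the identity, and put $P=f$ and $\vartheta=0$. In the smooth case fix an integer $k$ and put $\vartheta=\tau$. Extend $f\circ\psi$ from $X_0$ to a smooth map with compact support. Jackson's theorem gives a polynomial map $P$ of degree $O(\tau^{-1/k})$ whose components differ from those of $f\circ\psi$ by at most $\vartheta$ on $X_0$.

In both cases $\psi$ is Lipschitz on $X_0$, and $\tilde g(\varepsilon):=\min_{z\in X_0}T(P(z),\varepsilon)$ satisfies $|\tilde g-g|\le\vartheta$. Define
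$$G:=\{(\varepsilon,\tilde g(\varepsilon)):\varepsilon\in D\},\qquad\Sigma:=\{(\varepsilon,z)\in D\times X_0:T(P(z),\varepsilon)\le\tilde g(\varepsilon)+2\vartheta\}.$$
These sets lie in fixed cubes. By Theorem 2.1, each is the union of the images of at most $J$ cellular charts with uniformly bounded derivatives.

In the tame case $J$ does not depend on $\tau$. In the smooth case the two sets are defined by first-order formulas of a fixed shape. Quantifier elimination in a fixed number of variables (Basu *et al.*, 2006, Chapter 14) describes them by polynomials whose number and degrees are polynomial in $\deg P$. Hence $J=O(\tau^{-c/k})$, with $c$ independent of $k$.

Since $G$ is a graph, the last factor in the domain of each of its charts is $\{0\}$. Any other factors $\{0\}$ may be replaced by dummy variables. Lemma 3.1 then gives $N_{\rm sup}(7\tau)\le CJ\tau^{-m/2}$. For $m=1$ the connected sets are intervals, so the same bound holds for $N_{\rm int}(7\tau)$.

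Now let $x_1,\dots,x_N\in X_{WE}$, with $x_j=\psi(z_j)$ and $a_j=\pi f(x_j)$. By (1),
$$T(P(z_j),a_j)\le g(a_j)+\vartheta\le\tilde g(a_j)+2\vartheta,$$
so $(a_j,z_j)\in\Sigma$. Each chart of $\Sigma$ has the form $(u,v)\mapsto(\alpha(u),z(u,v))$, where $u$ consists of the first $m$ variables. For each $j$ choose a chart and a preimage $(u_j,v_j)$ of $(a_j,z_j)$.

Fix a small constant $c_0>0$. If $N>CJ\tau^{-m/2}$ with $C$ large enough, two indices $i<j$ share a chart and satisfy $|u_i-u_j|\le c_0\sqrt\tau$. Put $z'=z(u_j,v_i)$ and $x'=\psi(z')$. For small $c_0$, the Lipschitz bounds give $K|x'-x_i|^2\le\tau$.

Moreover $(a_j,z')\in\Sigma$, so $T(f(x'),a_j)\le g(a_j)+4\tau$. By (1), this means $f(x')\le f(x_j)+4\tau e$. Now (2) yields $f(x_j)+5\tau e\in M(x_i)$. Therefore $N_{\rm mod}(5\tau)\le CJ\tau^{-m/2}$. Rescaling $\tau$, and taking $k$ large in the smooth case, completes the proof. ■

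The constants in Theorem 3.1 depend on the program. For regular programs the next lemma gives uniform bounds. Its proof compares square roots of affine slacks, as in the Dubiner-type metric of Dai and Prymak (2024), and counts classes in the manner of Dudley (1974).

LEMMA 3.2. *Let $u$ be convex on $R^m$ and $L_0$-Lipschitz on $3D$, with $L_0>0$, and let $0<t\le1/2$. Then $D$ can be split into at most $C(t^{-1}\log(1/t))^{m/2}$ classes with the following property. For every point $a$ of a class and every $\zeta\in\partial u(a)$ there is a positive definite $H$ such that*
$$Q(a+v):=u(a)+\zeta\cdot v+t+v^THv$$
*satisfies $Q\ge u$ on $2D$, while $|b-a|^2\le t$ and $Q(b)\le u(b)+Ct$ for all $b$ in the class. Here $C$ depends only on $m$ and $L_0$.*

*Proof.* Let $\Lambda$ be the closed ball of radius $L_0$ about the origin. For $\lambda\in\Lambda$ and $a\in2D$ put
$$u^*(\lambda):=\max_{\eta\in2D}(\lambda\cdot\eta-u(\eta)),\qquad\Delta_a(\lambda):=u(a)+u^*(\lambda)-\lambda\cdot a.$$
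The function $\Delta_a$ is convex, takes values in $[0,8L_0\sqrt m]$, and vanishes on $\partial u(a)\subset\Lambda$.

*Step 1: a smooth convex potential.* For $\theta>0$ let
$$w_\theta(a):=\theta\log\int_\Lambda\exp\big((\lambda\cdot a-u^*(\lambda))/\theta\big)\,d\lambda.$$
Let $\mathbb E$ denote expectation for the probability density on $\Lambda$ proportional to $\exp(-\Delta_a/\theta)$, and let $\bar\lambda=\mathbb E\lambda$. Differentiation gives
$$\nabla w_\theta(a)=\bar\lambda\in\Lambda,\qquad\theta\,v^T\nabla^2w_\theta(a)v=\mathbb E\,(v\cdot(\lambda-\bar\lambda))^2.$$

Suppose $\Delta_a(\lambda_1)\le\theta$. Then $\Delta_a((\lambda+\lambda_1)/2)\le\Delta_a(\lambda)+\theta/2$ for all $\lambda\in\Lambda$. Restricting the integral to $(\Lambda+\lambda_1)/2$, changing variables, and applying Jensen's inequality, we get
$$\mathbb E\,(v\cdot(\lambda-\bar\lambda))^2\ge2^{-m-1}\,\mathbb E\Big(v\cdot\Big(\frac{\lambda+\lambda_1}2-\bar\lambda\Big)\Big)^2\ge2^{-m-3}(v\cdot(\lambda_1-\bar\lambda))^2.\tag{6}$$

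Let $w$ be the sum of the $w_\theta$ over $\theta=t,2t,\dots,2^{J-1}t$, where $J\ge1$ is least with $2^{J-1}t\ge8L_0\sqrt m$. Then $J\le C\log(1/t)$. For any $\lambda\in\Lambda$, one of these values satisfies $\Delta_a(\lambda)\le\theta\le2(\Delta_a(\lambda)+t)$. Applying (6) with $\lambda_1=\lambda$ and with $\lambda_1=\zeta\in\partial u(a)$ gives
$$(v\cdot(\lambda-\zeta))^2\le C(\Delta_a(\lambda)+t)\,v^T\nabla^2w(a)v.\tag{7}$$

*Step 2: the classes.* Let $a,b\in D$, $v=b-a$, and $\phi(r)=\Delta_{a+rv}(\lambda)+t$ for $r\in[0,1]$. This function is Lipschitz. Almost everywhere $\phi'(r)=(\zeta_r-\lambda)\cdot v$, with $\zeta_r\in\partial u(a+rv)$. By the Cauchy–Schwarz inequality and (7),
$$\big(\sqrt{\phi(1)}-\sqrt{\phi(0)}\big)^2\le\int_0^1\frac{\phi'(r)^2}{4\phi(r)}\,dr\le C(\nabla w(b)-\nabla w(a))\cdot(b-a).\tag{8}$$

The map $W(a):=a+\nabla w(a)/J$ sends $D$ into a ball of radius $\sqrt m+L_0$, and
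$$|W(b)-W(a)|^2\ge|b-a|^2+\tfrac2J(\nabla w(b)-\nabla w(a))\cdot(b-a).$$
Both terms on the right are nonnegative. Split $D$ into at most $C(J/t)^{m/2}$ classes within which $|W(b)-W(a)|^2\le t/J$. Within a class $|b-a|^2\le t$, and the right side of (8) is at most $Ct$. Hence
$$|\Delta_b(\lambda)-\Delta_a(\lambda)|\le C\sqrt{t(\Delta_a(\lambda)+t)}\qquad\text{for all }\lambda\in\Lambda.\tag{9}$$

*Step 3: the quadratic.* Fix $a$ and $\zeta\in\partial u(a)$, and define the norm
$$\|v\|:=\max_{\lambda\in\Lambda}\frac{|(\lambda-\zeta)\cdot v|}{\sqrt{\Delta_a(\lambda)+t}}.$$
For $b$ in the class of $a$, the identity
$$(\lambda-\zeta)\cdot(b-a)=[\Delta_b(\zeta)-\Delta_a(\zeta)]-[\Delta_b(\lambda)-\Delta_a(\lambda)]$$
and (9) show that $\|b-a\|\le C\sqrt t$.

If $a+v\in2D$ and $\lambda\in\partial u(a+v)$, then
$$u(a+v)-u(a)-\zeta\cdot v=(\lambda-\zeta)\cdot v-\Delta_a(\lambda)\le t+\|v\|^2/4.$$
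John's theorem provides $H$ with $\|v\|^2\le4v^THv\le m\|v\|^2$. Thus $Q\ge u$ on $2D$. Since $u(b)\ge u(a)+\zeta\cdot(b-a)$, we also have $Q(b)\le u(b)+Ct$ on the class. ■

THEOREM 3.2. *If MOP is $\kappa$-regular, then*
$$N_{\rm mod}(\tau)\le C(\kappa/\tau)^{m/2},\qquad N_{\rm sup}(\tau)\le C\big((\kappa/\tau)\log(\kappa/\tau)\big)^{m/2},$$
*where $C$ depends only on $m$.*

*Proof.* Given $\varepsilon\in R^m$, let $x$ attain $g(\varepsilon)$ and let $a=\pi f(x)$. By (4), the point $(a+\xi,0)+(g(a)+\lambda_x\cdot\xi+\kappa|\xi|^2)e$ lies in $Y^+$. Adding the nonnegative vector $(\varepsilon,0)+g(\varepsilon)e-f(x)$ and using (1), we find
$$g(\varepsilon+\xi)\le g(\varepsilon)+\lambda_x\cdot\xi+\kappa|\xi|^2.$$
So $u:=|\cdot|^2-g/\kappa$ has the global subgradient $2\varepsilon-\lambda_x/\kappa$ at $\varepsilon$. Hence $u$ is convex. It is $(6\sqrt m+1)$-Lipschitz on $3D$.

For a sequence as in Definition 3.1, put $a_i=\pi f(x_i)$ and $\zeta_i=2a_i-\lambda_{x_i}/\kappa\in\partial u(a_i)$. If $i<j$, then $g(a_j)+\tau<h_{x_i}(a_j)$. With (4) this gives
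$$\frac\tau\kappa<u(a_j)-u(a_i)-\zeta_i\cdot(a_j-a_i)\le(\zeta_j-\zeta_i)\cdot(a_j-a_i)\le\tfrac14|(a_j+\zeta_j)-(a_i+\zeta_i)|^2.$$
The points $a_i+\zeta_i$ lie in a ball of radius $3\sqrt m+1$, which proves the first bound.

Next apply Lemma 3.2 to $u$. For each class choose $a$, $\zeta$ and $Q$, and set
$$q(\eta):=\kappa\big(|\eta|^2-Q(\eta)-C_2|\eta-a|^2\big),\qquad C_2>1.$$
This is a paraboloid, and $q\le g$ on $2D$. Outside $2D$ we have $|\eta-a|\ge1$. There $g(\eta)\ge g(a)-|\eta-a|^2$, while $Q(\eta)\ge u(a)+\zeta\cdot(\eta-a)$ gives $q(\eta)\le g(a)+\kappa(C-C_2)|\eta-a|^2$. A choice of $C_2$ depending only on $m$ therefore makes $q\le g$ everywhere.

On the class, $q\ge g-C\kappa t$. Taking $t=\tau/(C\kappa)$ proves the second bound. ■

## 4. A Quadratic Lagrangian Algorithm

The paraboloids of Section 3 depend on the unknown envelope. We now show that they can be replaced by paraboloids chosen from the data already collected.

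Let $0<\delta\le1/2$ and $\tau=\delta/6$. Divide $D$ into $\lceil1/\tau\rceil^m$ equal cubes, and let $\Gamma$ be the set of their centers. The algorithm keeps the set $S$ of solutions found, the upper bound $h=\min_{x\in S}h_x$, and the maximum $\ell$ of the supports found. Thus $\ell\le g\le h$.

DEFINITION 4.1. Relative to the current state:

i. a point $\varepsilon\in\Gamma$ is *open* if $h(\varepsilon)-\ell(\varepsilon)>4\tau$, and *closed* otherwise;

ii. a point $\varepsilon\in\Gamma$ is *loose* if $h(\varepsilon)>g(\varepsilon)+2\tau$;

iii. a solution $x$ is *new* if $f(x)+\tau e\notin I(S)$;

iv. a paraboloid $q$ is *admissible* if $q\le h-\tau$ on $R^m$, and it *covers* $\varepsilon$ if $q(\varepsilon)\ge h(\varepsilon)-4\tau$;

v. a *probe* at $\varepsilon$ is a solve with $q(\eta)=-|\eta-\varepsilon|^2/\tau$.

Closed points remain closed. Looseness is used only in the analysis. Every $\varepsilon\in\Gamma$ is covered by the admissible paraboloid $h(\varepsilon)-2\tau-|\eta-\varepsilon|^2/\tau$.

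ALGORITHM A. Probe at any point of $\Gamma$. While open points remain, perform the following round.

1. Choose an open point uniformly at random.
2. Choose an admissible paraboloid $q$ covering as many open points as possible.
3. Probe at the chosen point, solve with $q$, and update $S$, $h$ and $\ell$.

Return $S$.

Step 2 uses only the stored models. Admissible paraboloids form a convex set in a coefficient space of dimension $d=(m+1)(m+2)/2$, and admissibility is tested by one convex program per model. The covering conditions divide that space into $O(|\Gamma|^d)$ convex cells. For fixed $p$, Step 2 thus reduces to a number of convex feasibility problems polynomial in $1/\delta$. We count only the global solves.

LEMMA 4.1. *The following statements hold in every state with $S$ nonempty.*

i. *A probe at $\varepsilon\in\Gamma$ closes $\varepsilon$. If $\varepsilon$ is loose, the probe returns a new solution.*

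ii. *A solve with an admissible $q$ returns a new solution or closes every point covered by $q$.*

iii. *If $q^*\le g$ is a paraboloid, then $q^*-\tau$ is admissible. It covers every $\varepsilon\in\Gamma$ that is not loose and satisfies $q^*(\varepsilon)\ge g(\varepsilon)-\tau$.*

*Proof.* If $x$ is not new, then
$$h\le T(f(x),\cdot)+\tau.\tag{10}$$

For a probe, Lemma 2.1 gives $\mu=g(\eta)+|\eta-\varepsilon|^2/\tau$, and $\mu$ is the value of the support at $\varepsilon$. Hence
$$h_x(\varepsilon)\le T(f(x),\varepsilon)\le g(\eta)+|\eta-\varepsilon|\le\mu+\tau/4\le g(\varepsilon)+\tau/4.$$
This closes $\varepsilon$, and together with (10) it proves (i).

In (ii), if $\mu\ge0$, the support is at least $q$ and closes all covered points. If $\mu<0$, then $T(f(x),\eta)=q(\eta)+\mu<h(\eta)-\tau$. So (10) fails and $x$ is new.

For (iii), $q^*-\tau\le g-\tau\le h-\tau$. At the stated points, $q^*-\tau\ge g-2\tau\ge h-4\tau$. ■

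Call a round *productive* if it returns a solution that is new relative to the state at its start. Choosing one such solution from each productive round gives a sequence as in Definition 3.1. There are therefore at most $N_{\rm mod}(\tau)$ productive rounds. The next proof combines this fact with the classical analysis of greedy covering (Lovász, 1975).

THEOREM 4.1. *Algorithm A always returns a $\delta$-enclosure after at most $2|\Gamma|+1$ solves. The expected number of solves is at most*
$$3+4N_{\rm mod}(\tau)+4N_{\rm sup}(\tau)\log|\Gamma|.$$

*Proof.* Each round closes a point. At termination $h\le g+4\tau$ on $\Gamma$. Every point of $D$ is within $\tau$ of $\Gamma$ in the maximum norm, so $h\le g+\delta$ on $D$. For $x\in X$ this gives $f_p(x)+\delta\ge h(\pi f(x))$, that is, $f(x)+\delta e\in I(S)$. Hence $S$ is a $\delta$-enclosure.

Consider first the rounds that start with at least half of the open points loose. By Lemma 4.1(i), each is productive with conditional probability at least $1/2$. Their expected number is at most twice the expected number of productive rounds among them.

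In any other round, at least half of the open points are not loose. Put $N=N_{\rm sup}(\tau)$. By Lemma 4.1(iii), these points are covered by $N$ admissible paraboloids. The paraboloid chosen in Step 2 therefore covers at least the fraction $1/(2N)$ of the open points. If the round is unproductive, Lemma 4.1(ii) shows that all covered points are closed. This can happen at most $1+2N\log|\Gamma|$ times.

The expected number of rounds is thus at most $2N_{\rm mod}(\tau)+1+2N\log|\Gamma|$. Each round uses two solves, and there is one initial probe. ■

For two criteria, both the randomization and the logarithm can be removed. Write $\Gamma=\{\gamma_1<\dots<\gamma_r\}$.

ALGORITHM B. After an initial probe, repeat the following round while open points remain.

1. Let $\gamma_i$ be the first open point. Choose an admissible $q$ covering $\gamma_i,\dots,\gamma_j$ with $j$ as large as possible.
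2. If $j<r$, choose at most four of the points $\gamma_i,\dots,\gamma_{j+1}$ that no admissible paraboloid covers simultaneously.
3. Solve with $q$, probe at the chosen points, and update the state.

Step 2 is possible by Helly's theorem, since the admissible parabolas covering a given point form a convex subset of $R^3$.

THEOREM 4.2. *For $p=2$, Algorithm B returns a $\delta$-enclosure after at most $1+5(N_{\rm mod}(\tau)+N_{\rm int}(\tau))$ solves.*

*Proof.* Fix a cover of $D$ by $N_{\rm int}(\tau)$ intervals as in Definition 3.1. Consider an unproductive round and an interval of the cover containing $\gamma_i$. By Lemma 4.1, the round closes $\gamma_i,\dots,\gamma_j$, and none of its probed points was loose.

If $j<r$ and the interval contained $\gamma_{j+1}$, it would contain all the probed points. Lemma 4.1(iii) would then give an admissible parabola covering all of them, contrary to Step 2. So the interval has no open point after the round.

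Hence there are at most $N_{\rm int}(\tau)$ unproductive rounds. Each round uses at most five solves, and correctness follows as in Theorem 4.1. ■

THEOREM 4.3. *Let MOP have local models, and let $0<\delta\le1/2$. Algorithm A always returns a $\delta$-enclosure, and its expected number of solves is*

i. *$O(\delta^{-(p-1)/2}\log(1/\delta))$ if MOP is tame;*

ii. *$O(\delta^{-(p-1)/2-\omega})$ for every $\omega>0$ if MOP is smooth;*

iii. *at most $C(\kappa/\delta)^{(p-1)/2}(\log(\kappa/\delta))^{(p+1)/2}$ if MOP is $\kappa$-regular, where $C$ depends only on $p$.*

*If $p=2$ and MOP is tame, Algorithm B uses $O(\delta^{-1/2})$ solves. The constants implied by $O$ depend on the program and its models, and in (ii) also on $\omega$.*

*Proof.* Insert Theorems 3.1 and 3.2 into Theorems 4.1 and 4.2. ■

The algorithms need not know $\kappa$, or which of the three cases holds.

## 5. Lower Bounds

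A *scalarization* minimizes $\Psi(f(x))$ over $X$, where $\Psi:R^p\to R\cup\{+\infty\}$ is nondecreasing. If its optimal value is $v$, it *excludes* the set $E=\{y:\Psi(y)<v\}$, which is disjoint from $Y^+$. Examples are weighted sums, $\varepsilon$-constraint problems, and the Tchebycheff functions $\max_iw_i(y_i-r_i)$ with $w\ge0$. A solve with $q$ is the scalarization with the convex function
$$\Psi(y)=\min_\eta\,[T(y,\eta)-q(\eta)].$$

DEFINITION 5.1. A family of scalarizations is a *$\delta$-certificate* if its excluded sets cover all $y\in[0,1]^p$ with $y+\delta e\notin Y^+$.

Consider a method that is correct for every MOP with local models, and that sees the program only through scalarizations and the models of their solutions. It cannot stop without a $\delta$-certificate. Indeed, if such a point $y$ were not excluded, we could add an isolated feasible point, far from $X$, with outcome $y$ and model $y+R^p_+$. All answers would remain valid, but the output would not be a $\delta$-enclosure.

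In particular, Algorithms A and B produce certificates. The bounds below apply to all such methods. They do not apply to methods that are given global information, such as convexity or the value of $\kappa$.

Put $\Phi(y):=y_p-g(\pi y)=\max\{t:y-te\in Y^+\}$. This function is nondecreasing. Let $e^i$ denote the $i$th unit vector of $R^p$.

DEFINITION 5.2. A closed ball $V\subset D$ of positive radius is a *proper patch* if the set $Y_V=\{(\varepsilon,0)+g(\varepsilon)e:\varepsilon\in V\}$ lies in $(0,1)^p$ and, for some $\theta>0$,
$$\Phi(y+te^i)\ge\Phi(y)+\theta t$$
for all $i$ and $t\ge0$, whenever $\pi y$ and $\pi(y+te^i)$ lie in $V$.

Thus $Y_V$ is an $m$-dimensional piece of the nondominated set with bounded trade-offs.

THEOREM 5.1. *Let $V$ be a proper patch. The following bounds hold as $\delta\to0$.*

i. *If $Y_V$ lies in the interior of $\operatorname{conv}Y^+$, every $\delta$-certificate made of weighted-sum, $\varepsilon$-constraint and Tchebycheff problems has $\Omega(\delta^{-(p-1)})$ members.*

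ii. *If $g$ is strongly convex on $V$, every $\delta$-certificate made of quasiconvex scalarizations has $\Omega(\delta^{-(p-1)/2})$ members.*

iii. *Suppose that $V$ is centered at the origin and $g=g_0-\sigma|\varepsilon_1|$ on $V$, with $g_0$ convex and $C^2$ and $\sigma>0$. Fix a positive definite matrix $A_0$. Every $\delta$-certificate made of solves with penalties $A=aA_0$, where $a>0$ may vary, has $\Omega(\delta^{-(p-2)})$ members.*

*Proof.* Let $V'$ be the concentric ball of half the radius. For $\varepsilon\in V'$ put $y(\varepsilon)=(\varepsilon,0)+(g(\varepsilon)-2\delta)e$. For small $\delta$, a certificate must exclude all these points. By Definition 5.2, $y(\varepsilon)+(2\delta/\theta)e^i\in Y^+$ for each $i$. Consequently,
$$z\ge y(\varepsilon)\ \text{ and }\ z\notin Y^+\quad\text{imply}\quad\|z-y(\varepsilon)\|_\infty<2\delta/\theta.\tag{11}$$

(i) For small $\delta$ the points $y(\varepsilon)$ lie in $\operatorname{conv}Y^+$, so no weighted sum excludes any of them. The sets excluded by the other two scalarizations are closed under componentwise maxima. If one contains $y(\varepsilon)$ and $y(\varepsilon')$, applying (11) to their maximum gives $|\varepsilon-\varepsilon'|\le C\delta$. Covering $V'$ therefore takes $\Omega(\delta^{-m})$ sets.

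(ii) If a convex excluded set contains $y(\varepsilon)$ and $y(\varepsilon')$, their midpoint is outside $Y^+$. Hence
$$\tfrac12(g(\varepsilon)+g(\varepsilon'))-g\big(\tfrac12(\varepsilon+\varepsilon')\big)<2\delta.$$
Strong convexity gives $|\varepsilon-\varepsilon'|\le C\sqrt\delta$, and the bound follows.

(iii) Let $q\le g$ be the support produced by a solve that excludes $y(\varepsilon)$, where $\varepsilon_1=0$. Then $T(y(\varepsilon),\eta)<q(\eta)\le g(\eta)$ for some $\eta$. The point $z=(\eta,0)+T(y(\varepsilon),\eta)e$ satisfies the hypotheses of (11), and $\Phi(z)\ge\Phi(y(\varepsilon))=-2\delta$. Therefore
$$|\eta-\varepsilon|\le C\delta,\qquad q(\eta)\ge g(\eta)-2\delta.\tag{12}$$

Let $\nu$ be the first unit vector of $R^m$. For small $t>0$, (12) gives
$$-2at^2\nu^TA_0\nu=q(\eta+t\nu)+q(\eta-t\nu)-2q(\eta)\le Ct^2-2\sigma t+C\delta.$$
Taking $t$ to be a sufficiently large fixed multiple of $\delta$ shows that $a\ge1/(C\delta)$.

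Suppose that the same solve excludes $y(\varepsilon')$ with $\varepsilon'_1=0$. Let $\eta'$ be the corresponding point, and put $\bar\eta=(\eta+\eta')/2$. By (12) and the convexity of $g_0$,
$$\tfrac a4(\eta-\eta')^TA_0(\eta-\eta')=q(\bar\eta)-\tfrac12(q(\eta)+q(\eta'))\le g(\bar\eta)-\tfrac12(g(\eta)+g(\eta'))+2\delta\le C\delta.$$
Thus $|\varepsilon-\varepsilon'|\le C\delta$. Covering $V'\cap\{\varepsilon_1=0\}$ takes $\Omega(\delta^{-(m-1)})$ solves. ■

## 6. Examples

The first example is the one used by TenHuisen and Wiecek (1997):
$$\text{minimize }\{x^3-9x^2+26x-22,\ 2-x\}\quad\text{subject to }1\le x\le5.$$
With $y=f_2$, the outcomes lie on the curve $f_1=-y^3-3y^2-2y+2$. This cubic exceeds the chord joining its points at $y=-2$ and $y=1$ by $(1-y)(y+2)^2$. Near $y=-9/5$ the curve is nondominated, has negative slope and positive curvature, and lies strictly above that chord.

After the outcomes are scaled into $(0,1)^2$, parts (i) and (ii) of Theorem 5.1 apply there. The classical scalarizations need $\Omega(\delta^{-1})$ solves. Algorithm B needs $O(\delta^{-1/2})$, and this order is optimal among quasiconvex scalarizations.

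The second example works for every $p$. For $x\in R^m$ with $|x|\le2$ and $v\in\{-1,1\}$, let
$$\phi_v(x)=|x|^2-\frac1p\sum_{j=1}^mx_j+\frac{vx_1}{2p},\qquad f(x,v)=\tfrac12e+c\,[(x,0)+\phi_v(x)e],$$
with $c>0$ small enough that the outcomes lie in $(0,1)^p$. Use the models (3) on each of the two balls. The program is tame and smooth. The optimality conditions for fixed $v$ show that weakly efficient points have $|x|<1$. Since $\pi f=cx$, Remark 2.2 shows that the program is also regular.

For fixed $v$ and $|\xi|<2$, the convex function $x\mapsto T(f(x,v),c\xi)$ is minimized at $x=\xi$ provided that $\lambda=-\nabla\phi_v(\xi)$ satisfies $\lambda\ge0$ and $\sum_j\lambda_j\le1$. At $\xi=0$, all the numbers $\lambda_j$ and $1-\sum_j\lambda_j$ are at least $1/(2p)$. Near the origin, therefore,
$$g(c\xi)=\frac12+c\Big(|\xi|^2-\frac1p\sum_j\xi_j-\frac{|\xi_1|}{2p}\Big),$$
and small balls there are proper patches.

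The term $-|\xi_1|$ places the point over the origin strictly above a chord of the graph, and hence in the interior of $\operatorname{conv}Y^+$. Parts (i) and (iii) of Theorem 5.1 apply at the origin, and part (ii) applies on a nearby ball with $\xi_1>0$.

For $p=5$, the classical scalarizations need $\Omega(\delta^{-4})$ solves on this program, and a scalar penalty needs $\Omega(\delta^{-3})$. Algorithm A needs $O(\delta^{-2}\log(1/\delta))$ in expectation, against a lower bound of $\Omega(\delta^{-2})$.

## 7. Conclusions

For tame, smooth or regular programs with local models, nonconvexity does not increase the exponent in the number of global solves needed to enclose the nondominated set. The advantage of the quadratic Lagrangian lies in the region that each solve proves empty. A corner that no paraboloid touches need only be approached within $\delta$, and a matrix penalty lets one support follow a long stretch of a ridge.

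Several questions remain open. We do not know whether the logarithm in Theorem 4.3(i) is necessary for $p\ge3$, or what the exact exponent is for $C^k$ data without regularity. The solves were assumed exact, and the covering step, although it needs no global solve, has not been designed for practical speed. Finally, an enclosure does not by itself decide whether the nondominated set is connected, so the extension of the augmented duality gap to more criteria is a separate problem.
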